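# Confidence Intervals on Hypergraphs: A Short Proof via Difference Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex program for semi-supervised learning on directed hypergraphs can have many optimal solutions. Zhang, Hu, Tang and Chan (2017) showed that their coordinatewise minimum and maximum are again optimal, as is every convex combination of these two vectors. We prove this theorem from the definitions in two short steps, without pinned vertices, an iterative construction or submodularity. The same viewpoint gives a shortest-path formula that recovers both vectors from any one optimal solution.

## 1. Introduction

A hyperedge records that several examples in a dataset are related. In semi-supervised learning, a few examples carry labels $\pm1$, and these relations are used to infer the remaining labels. The approach of (Hein et al., 2013) assigns a real value to each vertex and charges each hyperedge for the squared gap between its largest and smallest values. It was extended to directed hypergraphs in (Zhang et al., 2017).

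When the given labels are hard constraints, the minimizer need not be unique. The values that a vertex takes over all minimizers form its *confidence interval*. The main theorem of (Zhang et al., 2017), their Lemma 3.1, restated as Lemma 3.5, says that the lower endpoints together form a minimizer, and so do the upper endpoints. Hence the midpoints, which they use for prediction, also form a minimizer.

**Example.** Let $a$ have label $+1$, let $b$ have label $-1$, and let $x,y,z$ be unlabeled. Take unit-weight edges $\{a\}\to\{x\}$, $\{x,y\}\to\{b\}$ and $\{z\}\to\{y\}$. The optimal solutions of the program in Section 2 are given by $f_x=0$ and $-1\le f_z\le f_y\le0$. Both $y$ and $z$ have confidence interval $[-1,0]$, but their values cannot be chosen independently. The values on the third edge vary between solutions, while the three gaps are always $1,1,0$. Our proof uses only the gaps.

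**Earlier Approaches.** The proof in (Zhang et al., 2017) begins by showing that the gaps are uniquely determined (their Lemma 3.2). It then extends active edges to locate *pinned* vertices (Lemma 3.3 and Corollary 3.1) and characterizes optimality through these vertices (Lemma 3.4). Finally, it builds the endpoint vectors by a three-phase procedure, for which an invariant, termination and optimality are checked. We refer throughout to the conference version. It defers the proofs of Lemmas 3.2 and 3.3 to a full version, which we have not consulted.

For connected undirected hypergraphs, the theorem can also be deduced from (Shi & Burger, 2024, Lemma 2.3), which states that the maximum and the minimum on each edge are separately determined. This too needs an argument beyond uniqueness of the gaps. The example shows that the statement does not extend to all directed edges.

A third route is the general theory of submodular minimization (Topkis, 1978; see also Léger & Sylvestre, 2025), although we know of no written treatment for this program. One proves that each gap is submodular, and that the gap of a coordinatewise minimum or maximum of two vectors is at most the larger of their gaps. A majorization argument transfers submodularity to the squared gaps. The minimizers then form a compact lattice, and convexity handles the convex combinations. That route also covers penalties that are not strictly convex. For the present theorem, we show that convexity and a one-line version of the second inequality suffice.

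**Our Contributions.**

**1. Short Proof of Optimality.** In Section 3.1, we prove the theorem for all weighted directed hypergraphs. The first step reproves uniqueness of the gaps by the standard midpoint argument, also used in (Shi & Burger, 2024). The second step replaces all the rest of the original proof. It is the classical reason that an infimum of functions with a common Lipschitz bound obeys that bound (McShane, 1934), and that a bounded feasible system of difference constraints has a least solution (Cottle & Veinott, 1972). Neither ingredient is new. Our contribution is the observation that together they give the whole theorem.

**2. Closed Form for Confidence Intervals.** The original proof also recovers the intervals from any optimal solution. In Section 3.2, we do this with two shortest-path computations. That section is not needed for the main theorem.

## 2. Preliminaries

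Let $H=(V,E,w)$ be a finite directed hypergraph. An edge $e$ has a nonempty tail $\mathsf T_e\subseteq V$ and a nonempty head $\mathsf H_e\subseteq V$, which may overlap. Edges of weight zero do not affect the objective, so we delete them and assume $w_e>0$. Disjoint sets $L_+,L_-\subseteq V$, possibly empty, carry the labels $+1$ and $-1$.

The *gap* of $f\in\mathbb R^V$ on $e$ is
$$\delta_e(f):=\max\bigl(\{0\}\cup\{f_u-f_v: u\in\mathsf T_e,\ v\in\mathsf H_e\}\bigr),$$
which is written $[\Delta_e(f)]^+$ in (Zhang et al., 2017). Their program is
$$
\begin{aligned}
\min\quad&\Phi(f):=\frac12\sum_{e\in E}w_e\,\delta_e(f)^2 &&\text{(CP1)}\\
\text{subject to}\quad&f\in[-1,1]^V,\\
&f=+1\text{ on }L_+,\quad f=-1\text{ on }L_-.
\end{aligned}
$$

Write $\Phi^*$ for the optimal value and $\mathsf{OPT}$ for the set of optimal solutions. The feasible region is a nonempty compact box and $\Phi$ is continuous, so $\mathsf{OPT}$ is nonempty and compact.

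**Special Cases.** Undirected hypergraphs are those with $\mathsf T_e=\mathsf H_e$ for all $e$. A soft label with squared loss amounts to an undirected edge to a new labeled vertex. Both settings are therefore covered below.

## 3. Confidence Intervals via Difference Constraints

**Definition 3.1 (Confidence Vectors; Zhang et al., 2017)** *The lower and upper confidence vectors $\vec m,\vec M\in\mathbb R^V$ have coordinates*
$$m_v:=\min_{f\in\mathsf{OPT}}f_v,\qquad M_v:=\max_{f\in\mathsf{OPT}}f_v.$$
*The confidence interval of $v$ is $[m_v,M_v]$.*

**Theorem 3.1 (Optimality of Confidence Vectors; Zhang et al., 2017)** *The vector $\lambda\vec m+(1-\lambda)\vec M$ belongs to $\mathsf{OPT}$ for every $\lambda\in[0,1]$.*

### 3.1. Optimality of Confidence Vectors

**Proof of Theorem 3.1:**

**(a) All Optimal Solutions Have the Same Gaps.** Let $f,g\in\mathsf{OPT}$. Their midpoint is feasible. Each $\delta_e$ is nonnegative, and it is convex because it is a maximum of linear functions. Hence
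$$
\Phi^*\le\Phi\Bigl(\frac{f+g}2\Bigr)\le\frac12\sum_{e}w_e\Bigl(\frac{\delta_e(f)+\delta_e(g)}2\Bigr)^2=\Phi^*-\frac18\sum_{e}w_e\bigl(\delta_e(f)-\delta_e(g)\bigr)^2 .
$$
So $\delta_e(f)=\delta_e(g)$ for every $e$. Call this common value $\delta_e^*$.

**(b) The Confidence Vectors Have No Larger Gaps.** Fix $e\in E$, $u\in\mathsf T_e$ and $v\in\mathsf H_e$. Choose $f,g\in\mathsf{OPT}$ with $f_v=m_v$ and $g_u=M_u$. Since $m_u\le f_u$ and $M_v\ge g_v$,
$$
m_u-m_v\le f_u-f_v\le\delta_e^*,\qquad M_u-M_v\le g_u-g_v\le\delta_e^*.
$$
Thus $h:=\lambda\vec m+(1-\lambda)\vec M$ satisfies $h_u-h_v\le\delta^*_e$ for all such $e,u,v$. This gives $0\le\delta_e(h)\le\delta_e^*$ for every $e$, so $\Phi(h)\le\Phi^*$. The feasible box contains $\vec m$ and $\vec M$, and hence $h$. Therefore $h\in\mathsf{OPT}$. ∎

### 3.2. Computing Confidence Vectors by Shortest Paths

By step (a), a feasible $f$ is optimal exactly when it satisfies the difference constraints
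$$f_u-f_v\le\delta_e^*\qquad\text{for all }e\in E,\ u\in\mathsf T_e,\ v\in\mathsf H_e.\tag{1}$$

Formulations with one such bound per edge appear in (Fujii et al., 2018), and are used in (Yoshida, 2026) to recover a solution of an undirected hypergraph Laplacian system. Here we read the bounds as lengths. The confidence vectors then become the extremal Lipschitz extensions of the labels, in the sense of (McShane, 1934). Such extensions were applied to learning on graphs in (Kyng et al., 2015).

A *path* is a sequence $v_0,e_1,v_1,\dots,e_k,v_k$, where $k\ge0$, $v_{i-1}\in\mathsf T_{e_i}$ and $v_i\in\mathsf H_{e_i}$. Given $\ell\in\mathbb R_{\ge0}^E$, its length is $\sum_i\ell_{e_i}$. Let $d_\ell(A,B)$ be the least length of a path from $A$ to $B$, or $+\infty$ if there is none. It suffices to consider the finitely many *simple* paths, which repeat no vertex. We abbreviate $d_{\delta^*}$ to $d$.

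**Lemma 3.1 (Distances Give Feasible Solutions)** *If $d_\ell(L_+,L_-)\ge2$, then the vector given by $p_v:=\max\{-1,\,1-d_\ell(L_+,v)\}$ is feasible, and $\delta_e(p)\le\ell_e$ for all $e$.*

**Proof:** The vector $p$ lies in $[-1,1]^V$ and equals $+1$ on $L_+$. By hypothesis, it equals $-1$ on $L_-$. For $u\in\mathsf T_e$ and $v\in\mathsf H_e$, we have $d_\ell(L_+,v)\le d_\ell(L_+,u)+\ell_e$, so $p_v\ge p_u-\ell_e$. ∎

**Theorem 3.2 (Closed Form)** *For every $v\in V$,*
$$m_v=\max\{-1,\ 1-d(L_+,v)\},\qquad M_v=\min\{1,\ -1+d(v,L_-)\}.$$

**Proof:** Let $p$ be the vector in Lemma 3.1 for $\ell=\delta^*$. Summing (1) along paths gives $f_u-f_v\le d(u,v)$ for all $f\in\mathsf{OPT}$ and $u,v\in V$. Taking $u\in L_+$ shows both that $d(L_+,L_-)\ge2$ and that $f\ge p$ for every $f\in\mathsf{OPT}$. By Lemma 3.1, $p$ is feasible and satisfies (1), so it is optimal. Hence $p=\vec m$.

For $\vec M$, exchange every tail with its head and negate the labels. The map $f\mapsto-f$ is a bijection between the feasible solutions of the two instances that preserves all gaps. So $-\vec M$ is the lower confidence vector of the new instance, and the first formula applies. ∎

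---

**Algorithm 1** Confidence Intervals for Directed Hypergraphs

1. **Input:** Hypergraph $H$, labeled sets $L_+$ and $L_-$, and any $f\in\mathsf{OPT}$.
2. Build a directed graph on $V\cup E$. For each $e\in E$, add an arc $u\to e$ of length $\delta_e(f)$ for each $u\in\mathsf T_e$, and an arc $e\to v$ of length $0$ for each $v\in\mathsf H_e$.
3. Run Dijkstra's algorithm from $L_+$ to obtain $d(L_+,\cdot)$.
4. Run it from $L_-$ in the reversed graph to obtain $d(\cdot,L_-)$.
5. **Return** $(\vec m,\vec M)$ as given by Theorem 3.2.

---

The auxiliary graph has $\sum_e(|\mathsf T_e|+|\mathsf H_e|)$ arcs, so the running time is nearly linear in the size of $H$.

**Recovering the Extremal Values.** The original proof relies on the fact that an edge with positive gap has uniquely determined extremal values (Zhang et al., 2017, Lemma 3.3). We did not need this fact, but it follows from a shortening argument familiar from extremal length (Duffin, 1962).

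**Corollary 3.1 (Edges with Positive Gap)** *If $\delta_e^*>0$, then $\max_{u\in\mathsf T_e}f_u$ and $\min_{v\in\mathsf H_e}f_v$ do not depend on $f\in\mathsf{OPT}$.*

**Proof:** Every path from $L_+$ to $L_-$ has $\delta^*$-length at least $2$. Suppose every simple such path that uses $e$ is longer than $2$. Then we can shorten $e$ slightly while keeping the distance from $L_+$ to $L_-$ at least $2$. Lemma 3.1 gives a feasible solution of value below $\Phi^*$, which is impossible.

So some path of length exactly $2$ from $L_+$ to $L_-$ contains a step $u,e,v$. Any $f\in\mathsf{OPT}$ drops by $2$ along this path, so (1) is tight at every step. This determines $f_u$ and $f_v$. It also gives $f_u-f_v=\delta_e(f)$, so $u$ attains the maximum on $\mathsf T_e$ and $v$ attains the minimum on $\mathsf H_e$. ∎
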